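# A Note on Divergences That Are Almost Bregman

Claude

*Autonomous unpublished manuscript*

**On positive measures, a weighted f-divergence that is also a Bregman divergence must be a weighted α-divergence (Amari, 2009; Liang, 2016). This note determines how stable that characterization is. Let f be a standard convex function, and suppose that its weighted f-divergence is within a factor $e^{\varepsilon}$ of a Bregman divergence in some continuous coordinate system, where ε is below an absolute constant. We prove that there are α and c > 0 with $|\log(f(u)/cf_\alpha(u))|\le C(\varepsilon+\varepsilon^2\log^+(1/|\log u|))$ for all $u\ne1$. The constant C is independent of f, α, the weights, the coordinates, and the dimension. Both terms of the bound have the optimal order. In particular, no bound depending on ε alone holds for all u.**

## 1 Introduction

Two classes of divergences are used throughout learning and inference. The f-divergences (Csiszár, 1963) decrease under coarse graining, while the Bregman divergences (Bregman, 1967) carry a dually flat geometry (Amari & Nagaoka, 2000). Amari (2009) showed that on positive measures the two classes meet only in the α-divergences. Liang (2016) extended this to weighted f-divergences, allowing a separate change of variable in each component. Bregman divergences in transformed variables are also studied by Zhang (2004) and Nielsen (2025). On probability distributions, Jiao, Courtade, No, Venkat, and Weissman (2014) and Harremoës (2017) obtained related characterizations of the Kullback-Leibler divergence.

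These characterizations assume exact identities. In applications, a divergence is often replaced by a more convenient one that agrees with it only up to a factor (see, e.g., Chen, Esfandiari, Fu, & Mirrokni, 2019). Stability in the sense of Hyers (1941) has been studied for the functional equations of entropy (Gselmann & Maksa, 2013), but we know of no earlier answer to the following question.

Question: If a weighted f-divergence is nearly a Bregman divergence, how near must it be to a weighted α-divergence?

We answer it, up to absolute constants, for standard convex f and factors $e^\varepsilon$ with ε small. For $0<\tau\le1$, the worst-case logarithmic error on the range $|\log u|\ge\tau$ of likelihood ratios has order

$$\varepsilon+\varepsilon^2\log(1/\tau).$$

We first construct examples that attain this order. They are smooth and separable, and they show that uniform relative stability fails.

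Second, we prove the matching upper bound. Here the coordinates of the Bregman divergence may mix the components and need not be differentiable. The relative error stays $O(\varepsilon)$ as $u\to0$ and $u\to\infty$. The case $\varepsilon=0$ contains theorem 1 of Liang (2016).

## 2 The Divergences and Their Basic Identities

Let $n\ge1$ and $\mathcal M=(0,\infty)^n$. All constants implied by $O(\cdot)$ are absolute. For positive quantities, $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$. We write $\log^+=\max(\log,0)$.

**2.1 Weighted f-Divergence and Weighted α-Divergence.** A strictly convex $f\in C^2(0,\infty)$ is *standard* if $f(1)=f'(1)=0$ and $f''(1)=1$. For weights $\mu_i>0$, put

$$D_f^w[\mathbf p:\mathbf q]=\sum_{i=1}^n\mu_ip_if(q_i/p_i).$$

The weighted α-divergence $D^w_\alpha$ corresponds to the standard function $f_\alpha$ with $f_\alpha''(u)=u^{(\alpha-3)/2}$. In particular, $f_0(u)=2(\sqrt u-1)^2$. The ratio $f_\alpha/f_0$ is bounded exactly when $|\alpha|<1$.

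**2.2 Bregman Divergence in Arbitrary Coordinates.** We call $B$ a *Bregman divergence in arbitrary coordinates* if

$$B[\mathbf p:\mathbf q]=\varphi(\mathbf p)-\varphi(\mathbf q)-\langle\theta(\mathbf p)-\theta(\mathbf q),\eta(\mathbf q)\rangle$$

for a real function $\varphi$ and continuous maps $\theta,\eta:\mathcal M\to\mathbb R^n$, and $B>0$ off the diagonal. Liang's definition is the case

$$\theta(\mathbf p)=(k_1(p_1),\dots,k_n(p_n)),\qquad\varphi=\Phi\circ\theta,\qquad\eta=\nabla\Phi\circ\theta,$$

with strictly monotone $k_i\in C^1$ and strictly convex $\Phi\in C^2$. We call this case *componentwise*. An example is $D_0^w$, with $k_i(p)=\sqrt p$.

Writing $B(P,Q)$ for $B[P:Q]$, we have

$$\langle\theta(P')-\theta(P),\eta(Q')-\eta(Q)\rangle=B(P,Q')+B(P',Q)-B(P,Q)-B(P',Q').\tag{2.1}$$

Taking $Q=P$ and $Q'=P'$ shows that $\theta$ and $\eta$ are injective. By Brouwer's invariance of domain theorem, they are open maps.

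Exchanging the two arguments of $B$ exchanges $\theta$ and $\eta$ and replaces $\varphi$ by $\langle\theta,\eta\rangle-\varphi$. In $D_f^w$, it replaces $f$ by the standard function $uf(1/u)$, and $f_\alpha$ by $f_{-\alpha}$. We refer to this symmetry as *reversal*.

**2.3 The Measure Attached to f.** Put $d(x,y)=e^xf(e^{y-x})$. Let $\Delta$ be the nonnegative measure on $\mathbb R^2$ with density

$$-\partial_s\partial_td(s,t)=e^{2t-s}f''(e^{t-s}).$$

Since $d$ and its first derivatives vanish on the diagonal, for $x<y$ we have

$$d(x,y)=\Delta\{x<s<t<y\},\qquad d(y,x)=\Delta\{x<t<s<y\}.\tag{2.2}$$

For $I=[x,x']$ and $J=[y,y']$, the measure of $I\times J$ is

$$\Delta(I,J)=d(x,y')+d(x',y)-d(x,y)-d(x',y').$$

We use this formula also when endpoints are in reverse order. Put $S(I)=\Delta(I,I)=d(x,x')+d(x',x)$. Homogeneity gives

$$\Delta(I+h,J+h)=e^h\Delta(I,J).\tag{2.3}$$

For $f=f_\alpha$, we write $d_\alpha,\Delta_\alpha,S_\alpha$. The density of $\Delta_\alpha$ is

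$$e^{as+bt},\qquad a=\frac{1-\alpha}2,\quad b=\frac{1+\alpha}2.\tag{2.4}$$

## 3 A Counterexample to Uniform Stability

This section gives the lower bound.

**Proposition 1.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. For all $n$, all weights, $0<\varepsilon\le\varepsilon_0$, and $0<\tau\le1$, there are a smooth standard $f$ and a componentwise Bregman divergence $B$ such that $e^{-\varepsilon}D_f^w\le B\le e^\varepsilon D_f^w$ and*

$$\sup_{|\log u|\ge\tau}\left|\log\frac{f(u)}{cf_\alpha(u)}\right|\ge c_0\left(\varepsilon+\varepsilon^2\log\frac1\tau\right)\quad\text{for all }\alpha\in\mathbb R,\ c>0.\tag{3.1}$$

**Proof.** Let $\delta$ be a sufficiently small absolute multiple of $\varepsilon$, and let $N=\lfloor\log_2(1/\tau)\rfloor$. We give two examples.

*First example.* Take

$$f=(1-\delta)f_0+\frac\delta2(f_{1/2}+f_{-1/2}),\qquad B=D_0^w.$$

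Then $f/f_0=1+O(\delta)$. For $I=[0,1]$ and $J=[1,2]$, consider

$$\chi=\frac{\Delta(I,J)\Delta(J,I)}{S(I)S(J)}.$$

This is a smooth function of the four numbers $\log f(e^{\pm1})$, $\log f(e^{\pm2})$, and it equals 1 for every $cf_\alpha$. For our $f$, equation 2.4 gives

$$\sqrt\chi=\frac{(1-\delta)S_0(I)+\delta\cosh(1/4)S_{1/2}(I)}{(1-\delta)S_0(I)+\delta S_{1/2}(I)},$$

so $\chi-1\asymp\delta$. The four numbers stay in a fixed bounded set. Hence the supremum in equation 3.1 is at least an absolute multiple of $\varepsilon$.

*Second example.* Let

$$w_m(x)=\sum_{k=0}^{m-1}\cos(2\pi2^kx),\qquad R_m^\pm=\int_0^1e^{\pm\delta w_m},$$

with $w_0=0$. Choose scalar functions $\theta,\eta$ with

$$\theta'(x)=e^{x/2+\delta w_N(x)},\qquad\eta'(x)=e^{x/2-\delta w_N(x)},$$

and put

$$\beta(x,y)=\int_x^y(\eta(y)-\eta(s))\theta'(s)\,ds,\qquad B[\mathbf p:\mathbf q]=\sum_i\mu_i\beta(\log p_i,\log q_i).$$

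This is the componentwise Bregman divergence with $k_i=\theta\circ\log$ and $\Phi(\mathbf z)=\sum\mu_i\psi(z_i)$, where $\psi'=\eta\circ\theta^{-1}$.

We first show that for every $m$ and every interval $I$,

$$\int_Ie^{\pm\delta w_m}=R_m^\pm\,(|I|+O(\delta)).\tag{3.2}$$

A translation by $2^{-k-1}$ fixes the terms of $w_m$ of index above $k$, so it changes $w_m$ by at most $2\pi$. Under the probability measure $e^{\pm\delta w_m}dx/R_m^\pm$ on $[0,1]$, the halves of any dyadic interval therefore have mass ratio $e^{O(\delta)}$. Thus a dyadic interval of length $2^{-k}$ has mass $2^{-k}e^{O(k\delta)}$. An interval $[0,x)\subset[0,1]$ is a disjoint union of at most one dyadic interval of each length, so its mass is $x+O(\delta)$. Periodicity now gives equation 3.2.

Let $W=[x,y]$ have length $L>0$. Let $j=j(L)$ be the least $j\in\{0,\dots,N\}$ with $2^{-j}\le L$, or $N$ if there is none. We have $w_N(s)=w_j(s)+w_{N-j}(2^js)$, and $w_j$ varies by $O(1)$ on $W$. By equation 3.2, for intervals $I\subset W$,

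$$\int_Ie^{\pm\delta w_N}=R^\pm_{N-j}e^{\pm\delta w_j(x)}\big(|I|+O(\delta\min(L,1))\big).$$

Put $H=\int_We^{s/2}ds\asymp\min(L,1)e^{y/2}$. Integration by parts gives

$$\int_Ie^{s/2\pm\delta w_N(s)}ds=R^\pm_{N-j}e^{\pm\delta w_j(x)}\left(\int_Ie^{s/2}ds+O(\delta H)\right).$$

The numbers $\beta(x,y)$ and $\beta(y,x)$ are the integrals of $\theta'(s)\eta'(t)$ over the two triangles in equation 2.2. Apply the last estimate first in $s$ and then in $t$. Since $d_0(x,y)=d_0(y,x)=H^2/2$, we obtain, for either order of the arguments,

$$\beta=\Gamma_{j(L)}\,d_0\,(1+O(\delta)),\qquad\Gamma_j=R^+_{N-j}R^-_{N-j}.\tag{3.3}$$

Now define

$$d(x,y)=\int_0^1e^{-r}\beta(x+r,y+r)\,dr.$$

The integrand is 1-periodic in $r$, so $d(x,y)=e^xf(e^{y-x})$ for a smooth $f$ with $f(1)=f'(1)=0$. The function

$$-\partial_x\partial_yd=\int_0^1e^{-r}\theta'(x+r)\eta'(y+r)\,dr$$

is positive and equals 1 at the origin. Hence $f$ is standard. Equation 3.3 holds with $d$ in place of $\beta$, so $B/D_f^w=1+O(\delta)$.

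The Fourier coefficients of $e^{\delta\cos2\pi x}$ are nonnegative, and its mean is at least $1+\delta^2/4$. Therefore $R_m^+\ge(1+\delta^2/4)^m$. Jensen's inequality gives $R_m^-\ge1$. Consequently,

$$\Gamma_N=1,\qquad\Gamma_j\ge(1+\delta^2/4)^{N-j}.$$

Since $f/f_0$ is bounded, the supremum in equation 3.1 is infinite unless $|\alpha|<1$. In that case $f_\alpha(e^L)/f_0(e^L)=1+O(L)$ for $0<L\le1$. Comparing $L=2^{-N}$ with $L=2^{-\lceil N/2\rceil}$ shows that twice the supremum is at least

$$\lfloor N/2\rfloor\log(1+\delta^2/4)-O(\delta+2^{-N/2}).$$

This proves equation 3.1 when $N\varepsilon$ exceeds a large absolute constant. Otherwise the first example proves it. ∎

Letting $\tau\to0$ gives the failure of uniform stability. For every $\varepsilon>0$ and every $A>1$, some weighted f-divergence is within a factor $e^\varepsilon$ of a Bregman divergence but is not within a factor $A$ of any $cD_\alpha^w$.

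**Remark 1.** The densities above are variants of the classical Riesz products (Zygmund, 1959). The accumulation of $\varepsilon^2$ per scale is familiar from nearly flat sets and snowflakes (Mattila & Vuorinen, 1990; David & Toro, 1999). We use that analogy here and in lemma 4, but no result from those works.

## 4 Weighted f-Divergences Close to a Bregman Divergence

Throughout this section, $f$ is standard, $B$ is a Bregman divergence in arbitrary coordinates, and

$$e^{-\varepsilon}D_f^w\le B\le e^\varepsilon D_f^w\quad\text{on }\mathcal M\times\mathcal M.\tag{4.1}$$

In the lemmas, $\varepsilon>0$ is below a sufficiently small absolute constant. We write $X\approx Y$ for $X=(1+O(\varepsilon))Y$.

**4.1 Isolating One Component.** For large $T$, parameterize part of $\mathcal M$ by $(x,v)\in\mathbb R\times\mathbb R^{n-1}$, where

$$\mu_1p_1=e^x,\qquad(\mu_2p_2,\dots,\mu_np_n)=(T,\dots,T)+\sqrt{2T}\,v.$$

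If $n=1$, the variable $v$ is absent. By Taylor's formula, the last $n-1$ terms of $D_f^w$ at $(x,v),(y,w)$ sum to $(1+o(1))|v-w|^2$ as $T\to\infty$, uniformly for bounded $v,w$. So on any prescribed bounded set, for large $T$,

$$|B-D|\le2\varepsilon D,\qquad D((x,v),(y,w))=d(x,y)+|v-w|^2.$$

Each construction below takes place in a bounded set that is known before $T$ is chosen. The objects $d$ and $\Delta$ do not depend on $T$, so we may choose $T$ anew each time.

For $P=(x,v)$, $P'=(x',v')$, $Q=(y,w)$, and $Q'=(y',w')$, equation 2.1 gives

$$\begin{aligned}\langle\theta(P')-\theta(P),\eta(Q')-\eta(Q)\rangle={}&\Delta([x,x'],[y,y'])+2\langle v'-v,w'-w\rangle\\&+O(\varepsilon)\max_{X\in\{P,P'\},\,Y\in\{Q,Q'\}}D(X,Y).\end{aligned}\tag{4.2}$$

All pairings below are estimated by this formula. For $I=[x,x']$, write $\theta(I)=\theta(x',0)-\theta(x,0)$, and define $\eta(I)$ likewise.

The ratio $\rho(L)=S([0,L])/S([0,L/2])$ is continuous and tends to 4 as $L\to0$. Let $\ell$ be the largest number in $(0,1]$ such that $\rho\le8$ on $(0,\ell]$. Call an interval $W$ *short* if $0<|W|\le\ell$. Its left and right halves then satisfy $S(W^+)\ge S(W^-)\ge S(W)/8$.

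For short $W$, let $U_W=W\times\{v:|v|^2\le S(W)\}$, and let $P_W$ be the center of this cylinder. Then $D\le5S(W)$ on $U_W\times U_W$, and

$$D(Z,P_W)+D(P_W,Z)\ge S(W)/8\qquad(Z\in\partial U_W).$$

The next lemma replaces the assumption that the coordinates are componentwise.

**Lemma 1.** *For short $W$, every $\xi\in\mathbb R^n$ can be written as $\xi=\kappa(\theta(Z)-\theta(P_W))$ with $Z\in\partial U_W$ and*

$$0\le\kappa\le\frac{10}{S(W)}\max_{Y\in U_W}|\langle\xi,\eta(Y)-\eta(P_W)\rangle|.$$

*The same holds with $\theta$ and $\eta$ exchanged, and for translates of $U_W$ in $v$.*

**Proof.** We may assume $\xi\ne0$. The ray from $\theta(P_W)$ in the direction $\xi$ has a last point $\theta(Z)$ in the compact set $\theta(U_W)$. Since $\theta$ is open, this is not the initial point, and $Z\in\partial U_W$. This gives the representation. Finally,

$$\langle\xi,\eta(Z)-\eta(P_W)\rangle=\kappa\big(B(Z,P_W)+B(P_W,Z)\big)\ge\kappa S(W)/10.\qquad∎$$

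**4.2 Short Intervals.** We first find the exponent approximately.

**Lemma 2.** *There is $\alpha\in\mathbb R$ such that for every short $W$ and all intervals $I,J\subset W$,*

$$\Delta(I,J)=c(|W|)\Delta_\alpha(I,J)+O(\varepsilon S(W)),\qquad c(L)=\frac{S([0,L])}{S_\alpha([0,L])}.\tag{4.3}$$

*With $a,b$ as in equation 2.4, we have $1/2\le\max(a,b)\,\ell=O(1)$. If $|\alpha|\le1/2$, then $\ell=1$.*

**Proof.** By equation 2.3, we may take $W=[0,L]$. Put $S=S(W)$, and define probability measures on $W$ by

$$A(I)=\Delta(I,W)/S,\qquad A'(J)=\Delta(W,J)/S.$$

Each gives mass at least $1/8$ to each half of $W$.

Apply lemma 1 to $\xi=\theta(I)-A(I)\theta(W)$. It gives $Z=(z,v)$ and $\kappa=O(1)$. Pairing with $\eta(J)$ yields

$$\Delta(I,J)-SA(I)A'(J)=\kappa\Delta([L/2,z],J)+O(\varepsilon S).$$

The left side vanishes for $J=W$. Since $\Delta\ge0$, we also have $|\Delta([L/2,z],J)|\le|\Delta([L/2,z],W)|$. Hence

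$$\Delta(I,J)/S=A(I)A'(J)+O(\varepsilon).\tag{4.4}$$

For $0\le h\le L/2$, combine this with equation 2.3, taking $J=[0,L-h]$. For intervals $I\subset J$ we get

$$A(I+h)=\lambda(h)A(I)+O(\varepsilon),\qquad\lambda(h)=e^h\frac{A'(J)}{A'(J+h)}\asymp1.$$

Define $a_L$ by $e^{a_LL/2}=\lambda(L/2)$, so that $a_LL=O(1)$. Let $G(x)=\int_0^xe^{-a_Ls}A(ds)$. Integration by parts gives

$$G(x+h)-G(h)=e^{-a_Lh}\lambda(h)G(x)+O(\varepsilon)\qquad(0\le x\le L-h).$$

The choice $h=L/2$ gives $G(x+L/2)-G(x)=G(L/2)+O(\varepsilon)$. Comparing this with the choice $x=L/2$, and using $G(L/2)\asymp1$, we find $e^{-a_Lh}\lambda(h)\approx1$. Thus

$$G(x+y)=G(x)+G(y)+O(\varepsilon)\qquad(x,y\ge0,\ x+y\le L).$$

The function $E(x)=G(x)-xG(L)/L$ therefore satisfies $2E(x)=E(2x)+O(\varepsilon)$ and $E(L-x)=-E(x)+O(\varepsilon)$ for $x\le L/2$. Taking suprema gives $E=O(\varepsilon)$. Another integration by parts, with $A(W)=1$, yields

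$$A(I)=\int_Ie^{a_Ls}ds\Big/\int_We^{a_Ls}ds+O(\varepsilon).$$

The same holds for $A'$ with an exponent $b_L=O(1/L)$.

Substituting into $S(W^+)=e^{L/2}S(W^-)$ gives $a_L+b_L=1+O(\varepsilon/L)$. Next let $V=[0,L']$ with $L/2\le L'\le L$. The estimates at lengths $L$ and $L'$ give

$$e^{a_LL'/2}\approx\frac{\Delta(V^+,V)}{\Delta(V^-,V)}\approx e^{a_{L'}L'/2}.$$

So $a_{L'}-a_L=O(\varepsilon/L)$. Summing a geometric series gives $a_L-a_\ell=O(\varepsilon/L)$ for every $L\le\ell$. Changing an exponent by $O(\varepsilon/L)$ changes the normalized density on $W$ by a factor $1+O(\varepsilon)$. Equation 4.3 therefore follows from equation 4.4 with $a=a_\ell$ and $b=1-a$.

Finally, $\rho(\ell)\approx(1+e^{a\ell/2})(1+e^{b\ell/2})$. If $\max(a,b)\ell\le1$, the right side is at most $(1+\sqrt e)^2<7.1$, which forces $\ell=1$. Since $\max(a,b)\ge1/2$, the remaining assertions follow. ∎

Fix this α and put $c=c(\ell)$. The density of $\Delta_\alpha$ changes by a bounded factor over distances $O(\ell)$. In particular, equation 4.3 implies

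$$c(L')\approx c(L)\qquad(L/2\le L'\le L\le\ell).\tag{4.5}$$

**Lemma 3.** *Let $I,I'$ be subintervals of a short $W$, with $\int_Ie^{as}ds=\lambda\int_{I'}e^{as}ds$ and $\lambda=O(1)$. Then*

$$\theta(I)-\lambda\theta(I')=\kappa(\theta(Z)-\theta(P_W)),\qquad Z\in U_W,\quad\kappa=O(\varepsilon).\tag{4.6}$$

*Moreover, for every bounded interval $J\subset\mathbb R$,*

$$\Delta(I,J)-\lambda\Delta(I',J)=O(\varepsilon)\Big(S(W)+\sup_{s\in W,\,t\in J}d(s,t)\Big).\tag{4.7}$$

*The reversed statements hold for $\eta$ and $b$.*

**Proof.** By equations 4.2 and 4.3, the pairing of $\theta(I)-\lambda\theta(I')$ with $\eta(Y)-\eta(P_W)$ is $O(\varepsilon S(W))$ for every $Y\in U_W$. Lemma 1 gives equation 4.6. Pairing that equation with $\eta(J)$ gives equation 4.7. ∎

Iterating equation 4.5 would lose $O(\varepsilon)$ at each scale. Lemma 3 reduces the accumulated loss to $O(\varepsilon^2)$ per scale.

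**Lemma 4.** *If $0<L=|x-y|\le\ell$, then*

$$\log\frac{d(x,y)}{c\,d_\alpha(x,y)}=O\left(\varepsilon+\varepsilon^2\log\frac\ell L\right).$$

**Proof.** Suppose $x<y$; the other order is symmetric. Up to a null set, the first triangle in equation 2.2 is the disjoint union of the rectangles $V^-\times V^+$, where $V$ runs over the dyadic subintervals of $[x,y]$. If $|V|=2^{-k}L$, equations 4.3 and 4.5 give

$$\Delta(V^-,V^+)=c(L)\Delta_\alpha(V^-,V^+)\,e^{O((k+1)\varepsilon)}.$$

The rectangles of level $k$ carry a fraction $O(2^{-k})$ of the $\Delta_\alpha$-mass of the triangle. Summation gives $d(x,y)\approx c(L)d_\alpha(x,y)$.

It remains to estimate $c(L)/c$. For short $I$, put

$$r(I)=\langle\theta(I),\eta(I)\rangle/S_\alpha(I)\approx c(|I|).$$

Let a short $W$ have left and right halves $I_0,I_1$ of length $h$, and set

$$E_{ij}=\langle\theta(I_i),\eta(I_j)\rangle-c(2h)\Delta_\alpha(I_i,I_j)=O(\varepsilon S(W)).$$

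Apply equation 4.6 to $\theta(I_1)-e^{ah}\theta(I_0)$, and its reversal to $\eta(I_1)-e^{bh}\eta(I_0)$. The pairing of these two vectors is $O(\varepsilon^2S(W))$. When we expand it, the $\Delta_\alpha$ terms cancel, leaving

$$E_{11}-e^{ah}E_{01}-e^{bh}E_{10}+e^hE_{00}=O(\varepsilon^2S(W)).$$

Each exponential is $1+O(h/\ell)$. Therefore

$$\sum_{i,j}E_{ij}=2(E_{00}+E_{11})+O(\varepsilon^2+\varepsilon h/\ell)\,S(W).$$

We also have

$$r(W)-c(2h)=\frac{\sum_{i,j}E_{ij}}{S_\alpha(W)},\qquad r(I_i)-c(2h)=\frac{E_{ii}}{S_\alpha(I_i)},$$

and $S_\alpha(W)=4S_\alpha(I_i)(1+O(h/\ell))$. It follows that

$$\tfrac12\big(r(I_0)+r(I_1)\big)=r(W)\big(1+O(\varepsilon^2+\varepsilon h/\ell)\big).$$

Start with an interval of length $2^kL\in(\ell/2,\ell]$ and average over $k$ successive bisections. The quantities $h/\ell$ have sum at most 1. So $c(L)=c\exp O(\varepsilon+k\varepsilon^2)$, as required. ∎

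Since $t^\gamma\le1+\gamma t$ for $t\ge1$ and $0\le\gamma\le1$, lemma 4 also gives

$$\frac{d(x,y)}{c\,d_\alpha(x,y)}=1+O(\varepsilon+\varepsilon^2\ell/L)\qquad(0<L=|x-y|\le\ell).\tag{4.8}$$

**4.3 Long Intervals.** From now on, $h=\ell/2$ and $I_j=[jh,(j+1)h]$. By lemma 4,

$$d((j+1)h,jh)\approx c\,d_\alpha((j+1)h,jh)\asymp S(I_j),\qquad S(I_j)\approx c\,S_\alpha(I_j).\tag{4.9}$$

A small error in α can be amplified without bound on long intervals, so the exponent may need a correction.

**Lemma 5.** *There is $\alpha'=\alpha+O(\varepsilon/\ell)$ such that, uniformly in the integer $m\ge1$,*

$$d(mh,0)\approx c\,d_{\alpha'}(mh,0),\qquad d(0,mh)\approx c\,d_{\alpha'}(0,mh).$$

**Proof.** By reversal, it suffices to treat $|\alpha|\le1/2$ and $\alpha>1/2$.

*Case 1: $|\alpha|\le1/2$.* Here $h=1/2$ and $a,b\ge1/4$. We take $\alpha'=\alpha$. Put $g_j=e^{-jh}\Delta(I_j,[0,jh])$. Then $g_0=0$, and equation 2.2 gives

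$$d(mh,0)=\sum_{j=0}^{m-1}e^{jh}\big(d(h,0)+g_j\big).\tag{4.10}$$

Both $d(h,0)$ and $g_1$ are $\asymp c$. Apply equation 4.7 with $W=I_j\cup I_{j+1}$, $I=I_{j+1}$, $I'=I_j$, and $J=[0,jh]$. The supremum there is at most $d((j+2)h,0)$, which we bound by equation 4.10. We obtain

$$g_{j+1}=g_1+e^{-bh}g_j+O(\varepsilon)\Big(c+\max_{i\le j+1}g_i\Big).$$

Since $e^{-bh}\le e^{-1/8}$, taking maxima first shows that $g_j=O(c)$ uniformly in $j$. The corresponding numbers $g_j^\alpha$ for $\Delta_\alpha$ satisfy the recurrence without error, and $g_1\approx cg_1^\alpha$. Hence $g_j=cg_j^\alpha+O(\varepsilon c)$. Equation 4.10 gives the first assertion, and reversal gives the second.

*Case 2: $\alpha>1/2$.* Here $b>3/4$ and $bh\ge1/4$, so $(b-\frac12)h\ge1/12$. We proceed in three steps.

*Step 1: Points on a line in the $\eta$ coordinates.* Fix $N\ge2$. We construct points $P_j=(jh,v_j)$, $0\le j\le N$, such that with $u_j=v_{j+1}-v_j$,

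$$|u_j|\le C_1\varepsilon\sqrt{S(I_j)},\qquad\eta(P_j)-\eta(P_{j-1})=\lambda_j\big(\eta(P_{j+1})-\eta(P_j)\big),\quad\lambda_j\approx e^{-bh}.\tag{4.11}$$

The absolute constant $C_1$ is chosen below. The implied constants in this step use only $C_1\varepsilon\le1$.

Start with $v_N=v_{N-1}=0$ and proceed downward. Given $P_{j+1}$ and $P_j$, let $W=I_{j-1}\cup I_j$ and $S=S(W)$. The translate of $U_W$ centered at $P_j$ contains $P_{j+1}$. By lemma 1, its boundary contains a point $Z=(z,v)$ with

$$\eta(P_j)-\eta(Z)=\lambda\big(\eta(P_{j+1})-\eta(P_j)\big),\qquad\lambda>0.$$

Pairing with $\theta((j+1)h,v_j)-\theta((j-1)h,v_j)$ gives

$$\Delta(W,[z,jh])=\lambda\Delta(W,I_j)+O((1+\lambda)\varepsilon S).\tag{4.12}$$

Since $\Delta(W,I_j)\ge S/8$, this implies $\lambda=O(1)$. Pairing instead with $\theta(jh,v_j+w)-\theta(P_j)$, for all $|w|=\sqrt S$, gives

$$v_j-v=\lambda u_j+O(\varepsilon\sqrt S).$$

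For small ε we thus have $|v_j-v|<\sqrt S$, so $z$ is an endpoint of $W$. The sign in equation 4.12 excludes the right endpoint. We set $P_{j-1}=Z$. Equations 4.12 and 4.3 give $\lambda\approx e^{-bh}$. Since $S(I_j)=e^hS(I_{j-1})$,

$$\frac{|u_{j-1}|}{\sqrt{S(I_{j-1})}}\le e^{-1/12}\frac{|u_j|}{\sqrt{S(I_j)}}+C_2\varepsilon,$$

where $C_2$ does not depend on $C_1$. The choice $C_1=C_2/(1-e^{-1/12})$ closes the induction.

*Step 2: Reduction to scalars.* By equation 4.11, $\eta(P_{j+1})-\eta(P_j)=\omega_j\zeta$ for a fixed vector $\zeta$ and numbers $\omega_j>0$. Put $\sigma_j=\langle\theta(P_{j+1})-\theta(P_j),\zeta\rangle$. Then

$$\sigma_j\omega_j\approx S(I_j),\qquad\omega_{j-1}/\omega_j\approx e^{-bh},\qquad\sigma_{j-1}/\sigma_j\approx e^{-ah}.$$

Write $H_m(t)=\sum_{r=0}^{m-1}e^{-rth}$. Because $bh\ge1/4$, the errors in the ratios of the $\omega_j$ are summable, and

$$(\omega_j+\dots+\omega_{j-m+1})/\omega_j=H_m(b)+O(\varepsilon),\qquad H_m(b)\asymp1.\tag{4.13}$$

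Let $i<k$. Repeated use of equation 2.1, followed by equations 4.9, 4.11, and 4.13, gives

$$\begin{aligned}B(P_k,P_i)&=\sum_{j=i}^{k-1}\big[B(P_{j+1},P_j)+\sigma_j(\omega_i+\dots+\omega_{j-1})\big]\\&\approx c\sum_{j=i}^{k-1}\big[d_\alpha((j+1)h,jh)+S_\alpha(I_j)(H_{j-i+1}(b)-1)\big]\\&=c\,d_\alpha(kh,ih).\end{aligned}\tag{4.14}$$

To pass from $B$ to $d$, we bound $V=v_k-v_i$. By equation 4.13,

$$\eta(P_k)-\eta(P_i)=\Lambda\big(\eta(P_k)-\eta(P_{k-1})\big),\qquad\Lambda=O(1).$$

Pairing with $\theta(kh,v_k+V)-\theta(P_k)$ gives

$$2|V|^2=2\Lambda\langle V,u_{k-1}\rangle+O(\varepsilon)\big(d(kh,ih)+|V|^2+|u_{k-1}|^2\big).$$

By equations 4.9 and 4.11, $|u_{k-1}|^2=O(\varepsilon^2d(kh,ih))$. Hence $|V|^2=O(\varepsilon\,d(kh,ih))$. It follows that $B(P_k,P_i)\approx d(kh,ih)$. As $N$ is arbitrary, equation 4.14 yields

$$d(mh,0)\approx c\,d_\alpha(mh,0)\qquad(m\ge1).\tag{4.15}$$

The bound on $V$ also gives

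$$(\sigma_i+\dots+\sigma_{k-1})(\omega_i+\dots+\omega_{k-1})=B(P_i,P_k)+B(P_k,P_i)\approx S([ih,kh]).$$

Divide by $\sigma_{k-1}\omega_{k-1}$ and use equations 2.3 and 4.13. Whenever the indices are in range,

$$\frac{\sigma_j+\dots+\sigma_{j-m+1}}{\sigma_j}\approx T_m:=\frac{S([0,mh])}{S(I_{m-1})H_m(b)}.$$

The numbers $T_m$ do not depend on $j$, $N$, or the parameterization of section 4.1.

*Step 3: Choice of the exponent.* For a suitable $K=1+O(\varepsilon)$, let $\mathcal C$ be the set of positive sequences $(t_r)_{r\ge0}$ with $t_0=1$ and

$$K^{-1}e^{-ah}t_r\le t_{r+1}\le Ke^{-ah}t_r,\qquad K^{-1}T_mt_r\le\sum_{i=r}^{r+m-1}t_i\le KT_mt_r$$

for all $r\ge0$ and $m\ge1$. This set is convex, and it is compact in the product topology. It is nonempty, because it contains a subsequential limit of the finite sequences $(\sigma_{N-1-r}/\sigma_{N-1})_r$ as $N\to\infty$.

The map $(t_r)\mapsto(t_{r+1}/t_1)$ is continuous and sends $\mathcal C$ into itself. The Schauder-Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Here a fixed point is a geometric sequence $t_r=e^{-ra'h}$. Membership in $\mathcal C$ gives

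$$(a'-a)h=O(\varepsilon),\qquad T_m\approx H_m(a')\quad\text{for all }m.$$

Put $b'=1-a'$ and $\alpha'=b'-a'$. As in equation 4.13, $H_m(b')=H_m(b)+O(\varepsilon)$. On each square $I_j\times I_j$, the densities of $\Delta_\alpha$ and $\Delta_{\alpha'}$ have ratio $1+O(\varepsilon)$. Therefore

$$S([0,mh])\approx c\,S_{\alpha'}(I_{m-1})H_m(a')H_m(b')=c\,S_{\alpha'}([0,mh]).$$

The sum in equation 4.14 likewise shows that $d_\alpha(mh,0)\approx d_{\alpha'}(mh,0)$. So equation 4.15 proves the first assertion.

Finally, $\alpha h\ge1/6$ implies $\alpha'>0$. By equations 2.2 and 2.4, $d_{\alpha'}(0,mh)\ge S_{\alpha'}([0,mh])/2$. The second assertion now follows from $d(0,mh)=S([0,mh])-d(mh,0)$. ∎

**4.4 The Stability Theorem.** We now combine the two ranges.

**Theorem 1.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $n\ge1$, let the weights be positive, let $f$ be standard, and let $B$ be a Bregman divergence in arbitrary coordinates. If equation 4.1 holds with $0\le\varepsilon\le\varepsilon_0$, then there are $\alpha\in\mathbb R$ and $c>0$ such that*

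$$\left|\log\frac{f(u)}{cf_\alpha(u)}\right|\le C\left(\varepsilon+\varepsilon^2\log^+\frac1{|\log u|}\right)\qquad(u>0,\ u\ne1),\tag{4.16}$$

*and, for all $\mathbf p,\mathbf q\in\mathcal M$,*

$$\big|D_f^w[\mathbf p:\mathbf q]-cD_\alpha^w[\mathbf p:\mathbf q]\big|\le Cc\left(\varepsilon D_\alpha^w[\mathbf p:\mathbf q]+\varepsilon^2\sum_{i=1}^n\mu_i|p_i-q_i|\right).\tag{4.17}$$

**Proof.** First let $\varepsilon>0$. Replace α by the number α′ of lemma 5, keeping $c$. This changes the density in equation 2.4 by a factor $1+O(\varepsilon)$ on $|s-t|\le\ell$. So equation 4.3, lemmas 3 and 4, and equations 4.8 and 4.9 remain valid.

We extend lemma 5 to all $y\ge h$. Let $y\in I_m$ with $m\ge1$, and put $x=mh$, $z=(m+1)h$, and

$$\lambda=\int_x^ye^{as}ds\Big/\int_x^ze^{as}ds.$$

We have $d(y,0)=d(y,x)+d(x,0)+\Delta([x,y],[0,x])$, and the same identity with $z$ in place of $y$. Equation 4.7 therefore gives

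$$d(y,0)=d(y,x)+(1-\lambda)d(x,0)+\lambda\big(d(z,0)-d(z,x)\big)+O(\varepsilon\,d(z,0)).$$

The function $d_\alpha$ satisfies this identity without error. Lemma 5 controls $d(x,0)$ and $d(z,0)$. Since $c\,d_\alpha(y,x)\asymp((y-x)/\ell)^2S(I_m)$ for $y>x$, equation 4.8 controls $d(y,x)$ and $d(z,x)$ with error $O(\varepsilon S(I_m))$. Thus

$$d(y,0)=c\,d_\alpha(y,0)+O(\varepsilon c\,d_\alpha(z,0)).$$

The dilation by $m/(m+1)$ maps the triangle for $d_\alpha(z,0)$ onto that for $d_\alpha(x,0)$. It has Jacobian at least $1/4$ and moves each coordinate by at most $h$. Hence $d_\alpha(z,0)=O(d_\alpha(x,0))=O(d_\alpha(y,0))$.

We conclude that $d(y,0)\approx c\,d_\alpha(y,0)$ for all $y\ge h$. Reversal gives $d(0,y)\approx c\,d_\alpha(0,y)$. Since $f(e^y)=d(0,y)$ and $f(e^{-y})=e^{-y}d(y,0)$, these estimates and lemma 4 prove equation 4.16.

For $0<L=|\log u|\le\ell$, we have $f_\alpha(u)\asymp L^2$ and $|u-1|\asymp L$. Equation 4.8, together with the estimates just proved for $L\ge h$, gives

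$$|f(u)-cf_\alpha(u)|\le Cc\big(\varepsilon f_\alpha(u)+\varepsilon^2|u-1|\big)\qquad(u>0).$$

Put $u=q_i/p_i$, multiply by $\mu_ip_i$, and sum to obtain equation 4.17.

If $\varepsilon=0$, apply equation 4.16 with a sequence of positive values of ε tending to 0. The ratio $d_\alpha(0,1)/d_\alpha(1,0)$ tends to $\infty$ as $\alpha\to+\infty$ and to $0$ as $\alpha\to-\infty$. So the resulting values of α, and then those of $\log c$, are bounded. A convergent subsequence gives $f=cf_\alpha$, and $f''(1)=1$ gives $c=1$. ∎

**Remark 2.** Theorem 1 of Liang (2016) is the case $\varepsilon=0$ with $B$ componentwise. Unit weights give the characterization of Amari (2009). Proposition 1 shows that equation 4.16 has the optimal order on every range $|\log u|\ge\tau$, $0<\tau\le1$, for every $n$ and all weights. This is so even within the componentwise class.

## 5 Conclusion

For standard convex $f$ and sufficiently small ε, a weighted f-divergence within a factor $e^\varepsilon$ of a Bregman divergence is close to a multiple of a weighted α-divergence. The worst-case logarithmic error on $|\log u|\ge\tau$, for $0<\tau\le1$, has exact order $\varepsilon+\varepsilon^2\log(1/\tau)$. The order is the same in every dimension, and the same for componentwise and arbitrary coordinates. We have not optimized the absolute constants, and theorem 1 makes no claim for large ε.

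## References

Amari, S. (2009). α-divergence is unique, belonging to both f-divergence and Bregman divergence classes. *IEEE Transactions on Information Theory*, *55*, 4925–4931.

Amari, S., & Nagaoka, H. (2000). *Methods of information geometry*. New York: Oxford University Press.

Bregman, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, *7*, 200–217.

Chen, L., Esfandiari, H., Fu, T., & Mirrokni, V. S. (2019). *Locality-sensitive hashing for f-divergences: Mutual information loss and beyond*. arXiv:1910.12414.

Csiszár, I. (1963). Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, *8*, 85–108.

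David, G., & Toro, T. (1999). Reifenberg flat metric spaces, snowballs, and embeddings. *Mathematische Annalen*, *315*, 641–710.

Gselmann, E., & Maksa, G. (2013). *Some functional equations related to the characterizations of information measures and their stability*. arXiv:1307.0816.

Harremoës, P. (2017). *Divergence and sufficiency for convex optimization*. arXiv:1701.01010.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, *27*, 222–224.

Jiao, J., Courtade, T. A., No, A., Venkat, K., & Weissman, T. (2014). Information measures: The curious case of the binary alphabet. *IEEE Transactions on Information Theory*, *60*, 7616–7626.

Liang, X. (2016). A note on divergences. *Neural Computation*, *28*, 2045–2062.

Mattila, P., & Vuorinen, M. (1990). Linear approximation property, Minkowski dimension, and quasiconformal spheres. *Journal of the London Mathematical Society*, *42*, 249–266.

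Nielsen, F. (2025). *Curved representational Bregman divergences and their applications*. arXiv:2504.05654.

Zhang, J. (2004). Divergence function, duality, and convex analysis. *Neural Computation*, *16*, 159–195.

Zygmund, A. (1959). *Trigonometric series* (2nd ed.). Cambridge: Cambridge University Press.
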